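# A SHORT CONVERGENCE PROOF FOR THE SOLODOV–SVAITER NEWTON-TYPE METHOD FOR THE MONOTONE NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Svaiter proved that their inexact regularized Josephy–Newton method converges to a solution of any solvable nonlinear complementarity problem with a continuous monotone map, subject to bounds on the model matrices, the regularization parameters, and the tolerances. We give a short, self-contained proof of this theorem. Each inexact subproblem solution yields two exactly complementary vectors, and we pass to the limit in this pair. Several estimates of the original proof then become unnecessary, as does its hypothesis coupling the tolerances to the regularization. The same pair gives a short proof of their superlinear convergence theorem, which assumes a locally Hölder continuous Jacobian that is positive definite at the solution and a suitable choice of parameters.

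**Key words.** nonlinear complementarity problem, Josephy–Newton method, hyperplane projection, Fejér monotonicity, global convergence, superlinear convergence

**AMS subject classifications.** 90C30, 90C33

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a vector $x$ satisfying

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

Its solutions are the zeros of the residual $r(x):=\min\{x,F(x)\}$. Minima, maxima, and inequalities between vectors are understood componentwise. Our standing assumptions are that (1.1) has a solution and that $F$ is continuous and monotone, the latter meaning that $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.

The Josephy–Newton method [5] replaces $F$ in (1.1) by its linearization at the current iterate, and in general it converges only locally. Solodov and Svaiter [9] globalized it by regularizing the linear model and using an approximate solution of the model to separate the iterate from the solution set. The separating hyperplane comes either from an inexact proximal step, as in [7], or from a linesearch, as in [3, 8]. Their main result [9, Theorem 3.2] says that the whole sequence of iterates converges to a solution, even when the solution set is unbounded. It assumes that the model matrices $G_k$ are bounded, that the regularization parameters eventually satisfy $C_3\|r(x^k)\|^t\le\mu_k\le C_2$, and that the tolerances satisfy

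$$\limsup_{k\to\infty}\rho_k<\min\{1,1/C_2\}. \tag{1.2}$$

The proof in [9] is the only complete proof of this theorem that we know. The later method of [10] uses a different linesearch. Ye, Li, and Han [11] incorporate the proximal test and the projection step into a quasi-Newton method for variational inequalities. They retain a condition of the form (1.2) and refer to earlier work for this part of the analysis. Humes and Silva [2] give a simple analysis of inexact proximal methods, and Johnstone and Eckstein [4] analyze a projective splitting method with backtracking for continuous operators. These last two papers concern other algorithms.

After showing that the distance to each solution decreases, the proof in [9] supposes that the residuals stay away from zero and proceeds in three stages.

1. It bounds $\|r(x^k)\|$ by a multiple of the length of the Newton step.
2. It compares the Newton step with the proximal step and deduces that only finitely many proximal steps occur. This is where $1/C_2$ enters (1.2).
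3. It shows that the stepsizes tend to zero, extracts limits of the iterates, the Newton points, and both parameter sequences, and obtains two incompatible inequalities.

The proof given here needs neither of the first two stages, and it reduces the third to an inequality that also proves termination of the linesearch. We use the fact that each iteration contains vectors $u^k,w^k$ with $\min\{u^k,w^k\}=0$ *exactly*, however inexactly the subproblem was solved. To show that a cluster point $x^*$ solves (1.1), it is therefore enough to obtain $(u^k,w^k)\to(x^*,F(x^*))$ along a subsequence. This proves the full theorem with (1.2) weakened to $\limsup\rho_k<1$ (Theorem 3.2). The same pair gives the superlinear rate of [9, Theorem 4.3] without reference to the exact subproblem solution and without quoting error bounds (Theorem 4.2).

The individual tools are known. The pair appears in [9] as a point of the orthant together with a normal vector, and inequalities (3.4) and (3.6) below are also from [9]. Our treatment of proximal steps follows the idea of [7]. Examining the last rejected stepsize is the usual device for Armijo-type rules; see, e.g., [3, 8]. Our contribution is the shorter route through these tools. Every estimate we use is proved below.

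## 2. The algorithm

Call $(a,b)\in\mathbb R^n\times\mathbb R^n$ a *complementary pair* if $\min\{a,b\}=0$ or, equivalently, if $a\ge0$, $b\ge0$, and $\langle a,b\rangle=0$. Thus $x$ solves (1.1) exactly when $(x,F(x))$ is complementary. A limit of complementary pairs is complementary, and every such pair satisfies

$$\langle b,x-a\rangle=\langle b,x\rangle\ge0\qquad\text{for all }x\ge0. \tag{2.1}$$

The following is Algorithm 2.2 of [9], with only the notation changed. Positive (semi)definite matrices are not required to be symmetric.

**Algorithm 2.1.** Fix $x^0\in\mathbb R^n$ and $\sigma,\beta,\lambda\in(0,1)$. For $k=0,1,\dots$, perform the following steps.

*Inexact Newton step.* Select a positive semidefinite matrix $G_k$ and numbers $\mu_k>0$, $\rho_k\in[0,1)$. Find $z^k\ge0$ for which the vectors

$$d^k:=z^k-x^k,\qquad q^k:=F(x^k)+(G_k+\mu_kI)d^k,\qquad e^k:=\min\{z^k,q^k\}$$

satisfy

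$$\|e^k\|\le\rho_k\mu_k\|d^k\|, \tag{2.2}$$

$$\langle e^k,q^k+d^k\rangle\le\rho_k\mu_k\|d^k\|^2. \tag{2.3}$$

If $d^k=0$, stop.

*Linesearch step.* Put

$$u^k:=z^k-e^k,\qquad w^k:=q^k-e^k,\qquad \varepsilon^k:=\mu_k(x^k-u^k)-\bigl(F(u^k)-w^k\bigr).$$

If

$$\|\varepsilon^k\|\le\sigma\mu_k\|x^k-u^k\|, \tag{2.4}$$

take $y^k:=u^k$ and $v^k:=F(u^k)-w^k$ (a *proximal iteration*). Otherwise put $\kappa_k:=(1-\rho_k)\mu_k$, let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

$$-\langle F(x^k+\alpha d^k),d^k\rangle\ge\lambda\kappa_k\|d^k\|^2, \tag{2.5}$$

and take $y^k:=x^k+\alpha_kd^k$ and $v^k:=F(y^k)$ (a *linesearch iteration*).

*Projection step.* Put

$$\delta_k:=\frac{\langle v^k,x^k-y^k\rangle}{\|v^k\|},\qquad \hat x^k:=x^k-\delta_k\frac{v^k}{\|v^k\|},\qquad x^{k+1}:=\max\{0,\hat x^k\}.$$

An admissible $z^k$ always exists, because a linear complementarity problem with a positive definite matrix has a solution [1, Theorem 3.1.6], and that solution gives $e^k=0$. If the algorithm stops, then $r(x^k)=e^k=0$ by (2.2), so $x^k$ solves (1.1). We therefore consider only infinite sequences.

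Subtracting $e^k$ from both sides of $\min\{z^k,q^k\}=e^k$ gives the identity on which the analysis rests:

$$\min\{u^k,w^k\}=0. \tag{2.6}$$

## 3. Global convergence analysis

We first examine a single iteration. The index $k$ is omitted whenever it is fixed.

**Lemma 3.1.** *Consider an iteration with $x\ge0$ and $d\ne0$. The linesearch, if used, terminates. Moreover $y\ge0$ and $\langle v,x-y\rangle>0$, so that $v\ne0$ and $\delta>0$. In a proximal iteration,*

$$\|v\|\le2\mu\|x-y\|,\qquad (1-\sigma)\|x-y\|\le2\delta. \tag{3.1}$$

*In a linesearch iteration,*

$$\kappa\|d\|\le\|F(x)\|,\qquad \lambda\kappa\|x-y\|^2\le\delta\|F(y)\|, \tag{3.2}$$

$$\|d\|\le\|y-x\|+\frac{\|F(x+\beta^{-1}(y-x))-F(x)\|}{(1-\lambda)\kappa}. \tag{3.3}$$

*Proof.* In a proximal iteration, $y=u\ge0$ and $v=\mu(x-y)-\varepsilon$. By (2.4),

$$\|v\|\le2\mu\|x-y\|,\qquad \langle v,x-y\rangle\ge(1-\sigma)\mu\|x-y\|^2.$$

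The assertions follow once we know that $y\ne x$. If $y=x$, then $e=d$ and $0=v=d-(G+\mu I)d$. The first equality and (2.2) give $\mu>1$. The inner product of the second with $d$ gives $\mu\le1$, a contradiction.

In a linesearch iteration, we use (2.1) for the pair $(u,w)$, then (2.3), and then $\langle Gd,d\rangle\ge0$:

$$0\le\langle w,x-u\rangle=\langle q-e,e-d\rangle\le\rho\mu\|d\|^2-\langle q,d\rangle\le-\langle F(x),d\rangle-\kappa\|d\|^2. \tag{3.4}$$

This gives the first inequality in (3.2). It also shows that any $\alpha$ violating (2.5) satisfies

$$(1-\lambda)\kappa\|d\|^2<\langle F(x+\alpha d)-F(x),d\rangle\le\|F(x+\alpha d)-F(x)\|\,\|d\|. \tag{3.5}$$

Since $F$ is continuous, (3.5) fails for small $\alpha$, and the linesearch terminates. The point $y$ lies between $x$ and $z$, so $y\ge0$. For the accepted stepsize $\alpha\le1$, (2.5) gives

$$\langle v,x-y\rangle\ge\lambda\kappa\alpha\|d\|^2\ge\lambda\kappa\|x-y\|^2>0,$$

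which proves the second inequality in (3.2). Finally, either $\alpha=1$ and $d=y-x$, or the stepsize $\alpha/\beta$ was rejected and satisfies (3.5). In both cases (3.3) holds. $\square$

The next result contains [9, Theorem 3.2].

**Theorem 3.2.** *Let $F$ be continuous and monotone, and let NCP($F$) have a solution. Every sequence $\{x^k\}$ generated by Algorithm 2.1 is bounded. Assume in addition that $\{G_k\}$ is bounded, that $\limsup_{k\to\infty}\rho_k<1$, and that there are $C_2,C_3,t>0$ with*

$$C_3\|r(x^k)\|^t\le\mu_k\le C_2\qquad\text{for all large }k.$$

*Then $\{x^k\}$ converges to a solution of NCP($F$).*

*Proof.* Let $k\ge1$, so that $x^k\ge0$ and Lemma 3.1 applies. For any solution $\bar x$, monotonicity and (2.1) give

$$\langle F(y^k),y^k-\bar x\rangle\ge\langle F(\bar x),y^k-\bar x\rangle\ge0,\qquad \langle -w^k,u^k-\bar x\rangle\ge0.$$

Hence $\langle v^k,y^k-\bar x\rangle\ge0$ in both types of iteration, that is, $\langle v^k,x^k-\bar x\rangle\ge\delta_k\|v^k\|$. Using $\bar x\ge0$ and expanding the square, we get

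$$\|x^{k+1}-\bar x\|^2\le\|\hat x^k-\bar x\|^2\le\|x^k-\bar x\|^2-\delta_k^2. \tag{3.6}$$

Thus $\{x^k\}$ is bounded and $\delta_k\to0$.

Choose a convergent subsequence, with limit $x^*$, along which all iterations have the same type. It suffices to show that $x^*$ is a solution, since (3.6) with $\bar x=x^*$ then forces the whole sequence to converge to $x^*$. Suppose that $r(x^*)\ne0$. All limits and bounds below refer to the subsequence. We show that

$$(u^k,w^k)\to(x^*,F(x^*)). \tag{3.7}$$

*Proximal iterations.* By (3.1) and $\mu_k\le C_2$, we have $u^k=y^k\to x^*$ and $v^k\to0$. Hence $w^k=F(u^k)-v^k\to F(x^*)$.

*Linesearch iterations.* Since $r(x^*)\ne0$, the hypotheses keep $\kappa_k$ away from zero. By the first inequality in (3.2), $d^k$ is bounded, and hence so are $y^k$ and $F(y^k)$. The second inequality gives $y^k-x^k\to0$. Then (3.3) and the continuity of $F$ give $d^k\to0$. As $G_k$ and $\mu_k$ are bounded, we obtain $z^k\to x^*$, $q^k\to F(x^*)$, and, by (2.2), $e^k\to0$. This proves (3.7).

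By (2.6) and (3.7), $r(x^*)=\lim\min\{u^k,w^k\}=0$, a contradiction. $\square$

*Remark.* Theorem 3.2 covers every generated sequence, whatever its starting point, and Lemma 3.1 shows that all steps can be carried out when $x^0\ge0$. The well-definedness argument in [9] also uses nonnegativity of the iterate, and without it the first linesearch can fail. For example, take $n=1$, $F(x)=x+1$, $x^0=-1$, $G_0=0$, $\mu_0=1$, and $\rho_0=0$. Then $z^0=0$, test (2.4) reads $1\le\sigma$, and test (2.5) reads $-\alpha\ge\lambda$. Replacing $x^0$ by $\max\{0,x^0\}$ removes this difficulty.

## 4. Local convergence analysis

The rate follows from one stability estimate for complementary pairs. Its proof is the standard strong monotonicity argument that underlies error bounds such as those in [6].

**Lemma 4.1.** *Let $\bar x$ solve NCP($F$), and let $G$ be a matrix with $\langle Gh,h\rangle\ge c\|h\|^2$ for all $h$, where $c>0$. Every complementary pair $(a,b)$ satisfies*

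$$c\|a-\bar x\|\le\|F(\bar x)+G(a-\bar x)-b\|.$$

*Proof.* Applying (2.1) to $(a,b)$ and to $(\bar x,F(\bar x))$ gives $\langle F(\bar x)-b,a-\bar x\rangle\ge0$. Add $\langle G(a-\bar x),a-\bar x\rangle\ge c\|a-\bar x\|^2$ and use the Cauchy–Schwarz inequality. $\square$

Two applications of this lemma recover [9, Theorem 4.3].

**Theorem 4.2.** *Let all the hypotheses of Theorem 3.2 hold. Let $\bar x$ be a solution near which $F$ is differentiable and $\nabla F$ is Hölder continuous with exponent $p\in(0,1]$, and let $\nabla F(\bar x)$ be positive definite. Assume that $\rho_k\to0$ and that, for some $t\in(0,p)$ and all large $k$,*

$$G_k=\nabla F(x^k),\qquad \mu_k=\|r(x^k)\|^t.$$

*Then $\bar x$ is the only solution, all sufficiently late iterations are proximal, and $x^k\to\bar x$ Q-superlinearly. More precisely, $s_k:=\|x^k-\bar x\|$ satisfies*

$$s_{k+1}/s_k=O\bigl(s_k^{\,t}+s_k^{\,p-t}+\rho_k\bigr). \tag{4.1}$$

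*Proof.* If $\bar x+h$ is a solution, the nondecreasing function $g(\tau):=\langle F(\bar x+\tau h),h\rangle$ satisfies $g(0)\ge0\ge g(1)$ by (2.1). It is therefore constant on $[0,1]$, so $\langle\nabla F(\bar x)h,h\rangle=g'(0)=0$ and $h=0$. Theorem 3.2 now gives $s_k\to0$, and hence $\mu_k\to0$.

We take $k$ large and omit it. Constants implicit in $O(\cdot)$ do not depend on $k$, and $s>0$ because $\mu>0$. Let $\ell(a):=F(x)+G(a-x)$. Integrating $\nabla F-G$ along the segment from $x$ to $a$ gives

$$\|F(a)-\ell(a)\|=O(\|a-x\|^{1+p})\qquad\text{for }a\text{ near }\bar x. \tag{4.2}$$

Lemma 4.1 applies to $G=\nabla F(x)$ with $c$ independent of $k$. Since $F(\bar x)+G(a-\bar x)=\ell(a)+F(\bar x)-\ell(\bar x)$, it yields

$$\|a-\bar x\|=O\bigl(\|\ell(a)-b\|+s^{1+p}\bigr)\qquad\text{for every complementary pair }(a,b). \tag{4.3}$$

First take $(a,b)=(x-r(x),F(x)-r(x))$, for which $\ell(a)-b=(I-G)r(x)$. Then (4.3) gives $s=O(\|r(x)\|+s^{1+p})$, and so $s=O(\|r(x)\|)$. Conversely, $\|r(x)\|=O(s)$ because $r$ is Lipschitz near $\bar x$. Thus $\mu$ lies between two fixed positive multiples of $s^t$.

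Next take $(a,b)=(u,w)$. Since $d=u-x+e$ and $\rho\mu\to0$, (2.2) gives $\|e\|=O(\rho\mu\|x-u\|)$. Therefore

$$\ell(u)-w=\mu(x-u)+\bigl((1-\mu)I-G\bigr)e=\mu(x-u)+O(\rho\mu\|x-u\|). \tag{4.4}$$

Insert this in (4.3), use $\|x-u\|\le s+\|u-\bar x\|$, and absorb the term $O(\mu\|u-\bar x\|)$ into the left side. The result is

$$\|u-\bar x\|=O(\mu s+s^{1+p})=O(s^{1+t}). \tag{4.5}$$

In particular, $\|x-u\|/s\to1$. The definition of $\varepsilon$, together with (4.2) and (4.4), now gives

$$\|\varepsilon\|/\mu=O\bigl(s^{1+p-t}+\rho s\bigr)=o(\|x-u\|). \tag{4.6}$$

Hence (2.4) holds for large $k$, and $y=u$.

By the projection step, $\hat x-u$ is the component of $x-u=(v+\varepsilon)/\mu$ orthogonal to $v$. Its norm is thus at most $\|\varepsilon\|/\mu$, and

$$s_{k+1}\le\|\hat x-\bar x\|\le\|\varepsilon\|/\mu+\|u-\bar x\|.$$

Estimates (4.5) and (4.6) give (4.1). $\square$

*Remark.* If also $\rho_k=O(\|r(x^k)\|^p)$, then (4.1) gives order at least $1+\min\{t,p-t\}$. For $t\ge p/2$, this is the order $1+p-t$ stated in the remark ending [9, section 4]. For smaller $t$, that stated order can fail. Take $n=1$, $F(x)=x-1$, $p=1$, $x^0\in(1,2)$, and exact subproblem solutions. Then $x^{k+1}-1=\mu_k(x^k-1)/(1+\mu_k)$ with $\mu_k=(x^k-1)^t$, so the order is exactly $1+t$.

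## 5. Concluding remarks

Both convergence theorems of [9] follow from tracking the complementary pair $(u^k,w^k)$. The global theorem uses the closedness of the set of complementary pairs, and the local theorem uses the stability estimate of Lemma 4.1. The global argument never compares the length of the proximal step with that of the Newton step, which is why it does not need the restriction $\limsup\rho_k<1/C_2$.
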